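\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\good}{\mathcal E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CORE}{\textsc{CoRe}}
\newcommand{\Kf}{K^{\mathrm{fr}}}
\newcommand{\Kc}{K^{\mathrm{cov}}}
\newcommand{\coll}{\mathrm{coll}}
\allowdisplaybreaks

\title{Sleeping Submodular Bandits\\ and the Optimal Factor for Learning Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sleeping combinatorial bandits in which the reward of a set of base arms is an \emph{unknown} monotone submodular function and only the total reward is observed. If all $k$ arms are always available, a constant fraction of the optimal reward under a cardinality constraint can be earned after $\mathrm{poly}(k)$ rounds. We determine, up to logarithmic factors, what can be earned when arms sleep. (i) Under any matroid constraint, a polynomial-time algorithm attains the approximation factor $\tilde O(k^{1/4})$ with regret $\mathrm{poly}(k,\log T)$. (ii) Under an arbitrary downward-closed constraint, the factor $\tilde O(k^{1/3})$ is attainable. (iii) Both exponents are optimal, the first already for a cardinality constraint, noiseless rewards and i.i.d.\ availability. The same idea shows that monotone submodular functions can be PMAC-learned in polynomial time, and sketched in polynomial space, within a factor $O(k^{1/3})$. This closes the gap between $\tilde\Omega(k^{1/3})$ and $O(\sqrt k)$ left by Balcan and Harvey (2011).
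\end{abstract}

\section{Introduction}

In a combinatorial bandit problem an algorithm repeatedly pulls a set of base arms, called a super-arm. In the sleeping version of the problem, the super-arm must consist of arms that happen to be available in the current round. A requester forming a team from the workers who are online faces this problem, and so does a platform filling a page from the advertisements that are active.

Abhishek, Ghalme, Gujar and Narahari \cite{AGGN} analyse this model for non-additive rewards and name submodular rewards as an application. They show that sleeping does not affect the approximation factor: their algorithm has logarithmic regret against whatever factor an offline oracle guarantees. The result assumes that the reward is a \emph{known} function of $k$ unknown arm qualities, and that the quality of each pulled arm is sampled separately. In other words, the algorithm is told how the arms interact.

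Often the interaction is what has to be learned. The requester does not know which workers duplicate each other's skills, and sees only the output of the team. When all arms are always available, diminishing returns are enough to overcome this, and the factor $e/(e-1)$ of the greedy algorithm can be reached from total rewards alone \cite{SG,Nie}. We ask what can be reached when the function is unknown and the arms sleep.

The answer is polynomial in $k$. Suppose that $m$ arms may be pulled. The best single arm loses a factor of at most $m$ and a random super-arm loses at most $k/m$, so $O(\sqrt k)$ is easy to obtain. We prove that the optimal factor is $\tilde\Theta(k^{1/4})$. The upper bound rests on a structural fact. If many sets of small value overlap each other only lightly, then the union of a few of them makes a typical arm of the \emph{other} sets nearly worthless. This fact also determines how well submodular functions can be learned from random examples.

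Section~\ref{sec:model} gives the model and lists the results. Section~\ref{sec:setting} sets up notation and presents the algorithm, and Section~\ref{sec:analysis} gives its regret analysis and the matching lower bounds. Section~\ref{sec:pmac} treats learning and sketching. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes. All proofs omitted from the main text are in the appendix.

\section{Model and Assumptions}\label{sec:model}

There are $k\ge2$ base arms, a known family $\I\subseteq2^{[k]}$ of feasible super-arms, and an unknown function $f:2^{[k]}\to[0,1]$. In round $t=1,\dots,T$ an availability set $A_t\subseteq[k]$ is revealed. It may depend on $f$ and on the whole past. The algorithm pulls a super-arm $S_t$ from
\[
\I_t:=\{S\in\I:S\subseteq A_t\}
\]
and observes one number $r_t\in[0,1]$, whose conditional mean given the past and $S_t$ is $f(S_t)$.

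We write $S+e$ for $S\cup\{e\}$, $f(e)$ for $f(\{e\})$, and $f(D\mid S):=f(D\cup S)-f(S)$.

\begin{property}[Monotone submodularity]\label{p:sub}
$f(\emptyset)=0$, and $f(e\mid S)\ge f(e\mid S')\ge0$ for all arms $e$ and all $S\subseteq S'$.
\end{property}

\begin{property}[Downward closure]\label{p:down}
$\emptyset\in\I$, and every subset of a member of $\I$ is in $\I$.
\end{property}

\begin{property}[Matroid]\label{p:mat}
$\I$ is the family of independent sets of a matroid, given by an independence oracle.
\end{property}

Property~\ref{p:sub} is assumed throughout. We speak of the \emph{general setting} under Property~\ref{p:down} and of the \emph{matroid setting} under Property~\ref{p:mat}. The cardinality constraint $|S|\le m$ is a matroid.

\subsection*{Main Results of the Paper}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item In the matroid setting, a polynomial-time algorithm attains the factor $O(k^{1/4}\log^4k)$ with regret $\mathrm{poly}(k,\log T)$ (Theorem~\ref{t:mat}).
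\item In the general setting, the same algorithm, with a different selection step, attains the factor $O(k^{1/3}\log^4k)$ (Theorem~\ref{t:gen}).
\item Whatever its running time, an algorithm with regret $\mathrm{poly}(k)\,T^{1-\Omega(1)}$ must lose a factor $\Omega(k^{1/4}/\log^3k)$ under a cardinality constraint, and $\Omega(k^{1/3}/\log k)$ in the general setting (Theorem~\ref{t:lower}).
\item Monotone submodular functions can be PMAC-learned in polynomial time, and have sketches of polynomial size, with factor $10k^{1/3}$ (Theorem~\ref{t:pmac}). This matches the lower bound of \cite{BH} up to logarithmic factors.
\end{itemize}

\section{The Setting}\label{sec:setting}

Let $\OPT_t:=\max_{S\in\I_t}f(S)$. For a factor $\alpha\ge1$, the \emph{sleeping $\alpha$-regret} is
\[
\mathcal R^\alpha(T):=\E\sum_{t=1}^T\Big(\frac{\OPT_t}{\alpha}-f(S_t)\Big).
\]

\subsection*{Notational Setup}
For a vector $x$ we write $x(S):=\sum_{e\in S}x_e$, and $\one_S$ is the indicator vector of $S$. Let $H:=\sum_{i=1}^k1/i$. Call a set $G$ \emph{$\tau$-rich} if $f(D)\ge\tau|D|$ for every $D\subseteq G$. Two standard observations will be used repeatedly.

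\begin{observation}\label{o:rich}
If $G$ is $\tau$-rich, then $\sum_{e\in G}(\tau-f(e\mid W))_+\le f(W)$ for every set $W$.
\end{observation}
\begin{proof}
For $D=\{e\in G:f(e\mid W)<\tau\}$ we have $\tau|D|\le f(D)\le f(W)+\sum_{e\in D}f(e\mid W)$.
\end{proof}

\begin{observation}\label{o:harm}
If $y_1\ge\dots\ge y_n\ge0$ and $1\le n\le k$, then $qy_q\ge\sum_iy_i/H$ for some $q$. Consequently, every $S$ with $f(S)>0$ contains, for some $y>0$, a $y$-rich set $G$ with $y|G|\ge f(S)/H$.
\end{observation}
\begin{proof}
We have $\sum_iy_i\le H\max_qqy_q$. For the second statement, add the arms of $S$ one at a time and let $y_e$ be the marginal value of $e$ when it is added. Then $y(S)=f(S)$, and $y(D)\le f(D)$ for $D\subseteq S$. Take the $q$ arms with the largest $y_e$.
\end{proof}

\subsection*{The Algorithm \CORE\ (Cover and Retire)}

The algorithm guesses the size and richness of a good set, and pulls random sets of arms that could still belong to it. If these turn out to be poor, it stores them as evidence and calls their frequent arms \emph{covered}. Later proposals on covered arms must overlap the stored sets only lightly. If those proposals are poor as well, some arms are \emph{retired} and no longer proposed.

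\paragraph{Parameters.} Let $\Lambda:=2\ln(3kT)$, and
\begin{align*}
L&:=\max\{64,\lceil(16kH)^{1/4}\rceil\},&\omega&:=1/L&&\text{in the matroid setting,}\\
L&:=\max\{64,\lceil(16kH)^{1/3}\rceil\},&\omega&:=1&&\text{in the general setting.}
\end{align*}
In both settings
\begin{equation}\label{e:L}
L^3\ge16kH\omega .
\end{equation}
A \emph{scale} is a pair $(b,\tau)$ of powers of two with $1\le b\le k$ and $1/(kT)\le\tau\le1$. With a scale we associate
\[
v:=\frac{\tau b}{L},\qquad\eta:=\frac{\tau}{18k^2L},\qquad N:=\Big\lceil\frac{16k\Lambda}{\eta}\Big\rceil .
\]

\paragraph{State.} Each scale keeps its own labelling of the arms as \emph{fresh}, \emph{covered} or \emph{retired}. Initially all arms are fresh. The scale also keeps a list of \emph{records}. A record is a past round $s$ together with a capacity $c_s>0$. When an arm $e$ stops being fresh it receives a probability distribution $\kappa_e$ on the records, which never changes afterwards.

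Let $\Kf$ be the set of $x\in[0,1]^k$ supported on the fresh arms. Let $\Kc$ be the set of $x\in[0,1]^k$ supported on the covered arms for which there are numbers $z_{e,s}$ with
\begin{equation}\label{e:K}
0\le z_{e,s}\le x_e\kappa_e(s),\qquad
\sum_sz_{e,s}\ge\tfrac34x_e\ \ \text{for all covered }e,\qquad
\sum_ez_{e,s}\le\frac{2bc_s}{L}\ \ \text{for all }s.
\end{equation}
Both sets are polytopes, and both are closed under decreasing coordinates (rescale $z_{e,\cdot}$ with $x_e$).

Each scale has two \emph{tracks}, with parameters
\[
(K,h,\delta):=(\Kf,\ 1/64,\ \tau/L)\quad\text{(fresh track)},\qquad
(K,h,\delta):=(\Kc,\ 1/L,\ \tau)\quad\text{(covered track)}.
\]

\paragraph{Round $t$.} If $\I_t=\{\emptyset\}$, pull $\emptyset$. Otherwise proceed as follows.

\medskip\noindent\emph{Step 1: singleton or track.}
Suppose that arm $e$ has been pulled $M_e$ times in this step, with total reward $R_e$. Its index is $\min\{1,(2R_e+2\Lambda)/M_e\}$, or $1$ if $M_e=0$. Let $\bar\mu_t\in[1/T,1]$ be the largest index of an arm $e$ with $\{e\}\in\I_t$. With probability $1/2$, pull that arm alone and end the round. Otherwise choose a track uniformly at random among those with $\bar\mu_t/k\le\tau\le\bar\mu_t$. There are at most $Q:=2(1+\log_2k)^2$ such tracks.

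\medskip\noindent\emph{Step 2: proposal.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item In the general setting, find $S\in\I_t$ with $|S|=b$ and $\one_S\in K$, and set $x_t:=\one_S$.
\item In the matroid setting, let $P_t$ be the convex hull of $\{\one_S:S\in\I_t\}$. Let $\bar x$ minimise $\|x\|_2$ over $\{x\in K\cap P_t:x([k])=2b\}$.
\begin{itemize}
\item If $\|\bar x\|_2^2>b/L$, pull a random $S_t\in\I_t$ with $\E\one_{S_t}=\bar x$ and end the round. We call this a \emph{direct pull}.
\item Otherwise the coordinates of $\bar x$ that exceed $1/L$ sum to at most $b$. Set them to zero, and scale the rest down to obtain $x_t$ with $x_t([k])=b$.
\end{itemize}
\end{itemize}
If the required $S$ or $\bar x$ does not exist, pull $\emptyset$ and end the round. In both settings a proposal $x_t$ satisfies
\begin{equation}\label{e:prop}
x_t\in K,\qquad x_t([k])=b,\qquad x_{t,e}\le\omega,\qquad
x_t(\{e:I+e\notin\I_t\})\le|I|
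\end{equation}
for every $I\in\I_t$ inside the support of $x_t$. In the matroid setting the last inequality is the rank constraint of the span of $I$.

\medskip\noindent\emph{Step 3: probe.}
During the time interval $[0,h]$, let each arm $e$ arrive according to an independent Poisson process of rate $x_{t,e}$. Start from $\emptyset$ and add each arriving arm if the set stays in $\I_t$. Let $I_u$ be the set at time $u$, and let $I:=I_u$ for $u$ uniform in $[0,h]$.

Independently draw an arm $e_t$ from the distribution $x_t/b$. Let $J:=I+e_t$ if this set is in $\I_t$, and $J:=I$ otherwise. Draw $\xi$ uniformly from $\{1,2,3\}$ and pull $I_h$, $I$ or $J$, respectively. Compute
\[
X_t:=\one\{I+e_t\notin\I_t\}+3r_t\Big(\one\{\xi=2\}\Big(\frac1v-\frac1\delta\Big)+\one\{\xi=3\}\frac1\delta\Big),
\qquad X_{t,e}:=b\,\one\{e_t=e\}X_t .
\]
Given everything before Step 3, the mean of $X_{t,e}$ is $x_{t,e}\phi_{t,e}$, where
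\begin{equation}\label{e:phi}
\phi_{t,e}:=\E_I\Big[\frac{f(I)}{v}+\one\{I+e\in\I_t\}\frac{f(e\mid I)}{\delta}+\one\{I+e\notin\I_t\}\Big]\ge0 .
\end{equation}
A small $\phi_{t,e}$ means that the set $I$ typically has little value and yet leaves $e$ with little marginal value.

\medskip\noindent\emph{Step 4: update.}
The probes of each track are grouped into consecutive \emph{batches} of $N$ probes. Summing over the probes made so far in the current batch, let
\[
n_e:=\sum_sx_{s,e},\qquad U_e:=\sum_s(X_{s,e}+\eta X_{s,e}^2)+\frac\Lambda\eta .
\]
When the batch is complete, arm $e$ \emph{passes} if $n_e>0$ and $U_e\le n_e/4$. The batch is \emph{conclusive} if the passing arms satisfy $\sum n_e\ge Nb/2$. An inconclusive batch changes nothing. After a conclusive batch:
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item On the covered track, all passing arms are retired.
\item On the fresh track, use Observation~\ref{o:harm} to find $q\ge1$ passing arms with $n_e\ge Nb/(2qH)$ each. These arms become covered. Every round $s$ of the batch becomes a record with $c_s:=2qH\omega/(Nb)$. Each of the $q$ arms receives $\kappa_e(s):=x_{s,e}/n_e$ on these records, and $\kappa_e(s):=0$ on all others.
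\end{itemize}
An arm becomes covered at most once at each scale. Hence, at each scale and at all times,
\begin{equation}\label{e:cap}
\kappa_e(s)\le c_s,\qquad\sum_sc_s\le\frac{2kH\omega}{b}.
\end{equation}

\section{Regret Analysis of \CORE}\label{sec:analysis}

\begin{theorem}\label{t:mat}
Under Properties~\ref{p:sub} and~\ref{p:mat} there is $\alpha=O(k^{1/4}\log^4k)$, independent of $T$, such that \CORE\ satisfies
\[
\mathcal R^\alpha(T)=O\big(k^5\log^3(kT)\big).
\]
The algorithm runs in time $\mathrm{poly}(k,T)$.
\end{theorem}

\begin{theorem}\label{t:gen}
Under Properties~\ref{p:sub} and~\ref{p:down} the same regret bound holds with $\alpha=O(k^{1/3}\log^4k)$. The algorithm runs in polynomial time apart from the search over $\I_t$ in Step~2.
\end{theorem}

We prove the two theorems together, using three lemmas whose proofs are in Appendix~\ref{a:proofs}. Let $\good_t$ be the event that, after every round before $t$, every arm $e$ satisfies
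\begin{equation}\label{e:conf}
M_ef(e)\le2R_e+2\Lambda,\qquad R_e\le2M_ef(e)+\Lambda,\qquad U_e\ge\sum_sx_{s,e}\phi_{s,e}.
\end{equation}
The last inequality is required for every batch, complete or not. Let $\good:=\good_{T+1}$.

\begin{lemma}\label{l:conf}
$\PP(\good)\ge1-1/(3kT)$.
\end{lemma}

\begin{lemma}[Rich sets survive]\label{l:survive}
On $\good_t$, the following holds at the start of round $t$ for every scale $(b,\tau)$ and every $\tau$-rich set $G$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The indicator vector of the covered arms of $G$ lies in $\Kc$.
\item At most $b$ arms of $G$ are retired.
\end{enumerate}
\end{lemma}

\begin{lemma}[Probes pay for themselves]\label{l:pay}
Let $v_t$ be the value $v$ of the chosen scale if round $t$ is a probe, and $v_t:=0$ otherwise. Then
\[
\E\sum_tv_t\le6272\,\E\sum_tf(S_t)+O\big(k^5\log^3(kT)\big).
\]
\end{lemma}

Lemma~\ref{l:survive}(b) is the main step. Different arms are retired in different rounds, on the evidence of different probe sets, and the union of those sets may have a large value. We show that one random set $W$ of small value accounts for all retirements at once. It is a union of about $kH\omega/L^2$ poor sets drawn from the records. Because of \eqref{e:K}, any later probe can be simulated by taking at most one arm from the approximate span of each of these sets. Thus $W$ makes a retired arm almost as redundant as its probe did. The value of $W$ is about $(kH\omega/L^3)\tau b$, which explains \eqref{e:L}. In the matroid setting the minimum-norm point either meets the rich set well or is spread out. This allows $\omega=1/L$ and improves the exponent from $1/3$ to $1/4$.

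\begin{proof}[Putting everything together: proof of Theorems~\ref{t:mat} and~\ref{t:gen}]
Give round $t$ a credit $\chi_t$. It equals $\bar\mu_t$ if a singleton is pulled in Step~1, $v$ in a probe, $f(S_t)$ in a direct pull, and $0$ otherwise.

We first bound the credit from above. On $\good$ the index of arm $e$ is at most $4f(e)+4\Lambda/M_e$. The credit of all singleton pulls is therefore at most $4\sum_tf(S_t)+k(1+4\Lambda(1+\ln T))$. With Lemmas~\ref{l:conf} and~\ref{l:pay} this gives
\begin{equation}\label{e:credit}
\E\sum_t\chi_t\le6277\,\E\sum_tf(S_t)+O\big(k^5\log^3(kT)\big).
\end{equation}

Next fix $A_t$ and a history in $\good_t$. We claim that
\begin{equation}\label{e:round}
\E[\chi_t\mid\text{history},A_t]\ge\frac{\OPT_t}{40HLQ}.
\end{equation}
This is trivial if $\OPT_t=0$, and Step~1 gives it if $\OPT_t\le5H\bar\mu_t$. Otherwise Observation~\ref{o:harm} gives a $y$-rich $G\in\I_t$ with $y|G|\ge\OPT_t/H>5\bar\mu_t$. For $e\in G$ we have $y\le f(e)\le\bar\mu_t$ by \eqref{e:conf}. Hence $|G|>5$ and $y>5\bar\mu_t/k$.

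Choose powers of two $\tau\in(y/2,y]$ and $b\in(|G|/10,|G|/5]$. Both tracks of this scale are eligible in Step~1, and $v\ge\OPT_t/(20HL)$. By Lemma~\ref{l:survive}(b), $G$ has at least $2b$ fresh arms or at least $2b$ covered arms. By Lemma~\ref{l:survive}(a), one of the two tracks therefore has a set $G'\subseteq G$ with $|G'|=2b$ and $\one_{G'}\in K$.

That track is chosen with probability at least $1/(2Q)$, and then the search in Step~2 succeeds. If the round is a probe, its credit is $v$. If it is a direct pull, the optimality of $\bar x$ gives $\langle\bar x,\one_{G'}-\bar x\rangle\ge0$, so
\[
\E f(S_t)\ge\tau\,\E|S_t\cap G'|=\tau\langle\bar x,\one_{G'}\rangle\ge\tau\|\bar x\|_2^2>v .
\]
This proves \eqref{e:round}. Summing over $t$ and using Lemma~\ref{l:conf} and \eqref{e:credit}, we obtain the regret bound with $\alpha=6277\cdot40HLQ=O(L\log^3k)$.

For the running time, we count a draw from a uniform or exponential distribution as one operation. The polytope $K$ has a description of size $O(kT)$, and a matroid polytope has a polynomial-time separation oracle. The quadratic program in Step~2, and the decomposition of $\bar x$ into independent sets, can thus be solved by the ellipsoid method \cite{GLS}.
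\end{proof}

The proof never uses that the families $\I_t$ come from one family $\I$. The theorems therefore also hold if a new matroid, or a new downward-closed family, is revealed in every round. The next result shows that both exponents are optimal in much easier environments.

\begin{theorem}\label{t:lower}
There is an absolute constant $C$ such that the following holds for all $k\ge4$ and $T\ge1$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Let $\I=\{S:|S|\le m\}$ with $m=\lfloor(k/4)^{1/4}\rfloor$. There is a distribution of availability sets with this property. For every algorithm there is an $f$ satisfying Property~\ref{p:sub} such that, with i.i.d.\ availability and exact rewards $r_t=f(S_t)$,
\[
\OPT_t\ge\tfrac12\ \text{ for all }t,\qquad\text{and}\qquad
\E\sum_{t=1}^Tf(S_t)\le\frac{C\log^3(kT)}{k^{1/4}}\,T.
\]
\item For some downward-closed family $\I$, the same holds with the bound $C\log(kT)\,k^{-1/3}\,T$.
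\end{enumerate}
\end{theorem}

Taking $T=\lceil k^{(a+1)/c}\rceil$ shows that a guarantee $\mathcal R^\alpha(T)\le k^aT^{1-c}$ forces $\alpha=\Omega(k^{1/4}/\log^3k)$ in case (a), and $\alpha=\Omega(k^{1/3}/\log k)$ in case (b). Moreover, in case (a) with $\alpha=k^{1/4-\epsilon}$ and $k$ large, the regret is at least $T/(4\alpha)$ for every horizon $T\le\exp(k^{\epsilon/4})$.

The proof is in Appendix~\ref{a:lower}. In case (a), an availability set consists of $m$ groups of $m$ arms, and one arm in each group is special. The $m$ special arms together have a large value, while all remaining arms together have a small value. We combine the construction of \cite{BH} with a gadget that hides the special arms independently for many more than $T$ availability sets.

\section{Learning and Sketching Submodular Functions}\label{sec:pmac}

In the PMAC model \cite{BH}, a learner receives examples $(S,f(S))$, with $S$ drawn i.i.d.\ from an arbitrary unknown distribution, and has to approximate $f$ on most future draws. A \emph{sketch} \cite{BDFKNR} is a short description of a function that approximates $f$ everywhere. In this section $f$ may take any nonnegative values.

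\begin{theorem}\label{t:pmac}
Let $f$ satisfy Property~\ref{p:sub}.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item A polynomial-time algorithm, given $O((k^4\log k+\log(1/\zeta))/\epsilon)$ examples, outputs a function $g$ such that, with probability at least $1-\zeta$,
\[
\PP_S\big(f(S)\le g(S)\le10k^{1/3}f(S)\big)\ge1-\epsilon .
\]
\item There is a function $g$ with $f(S)\le g(S)\le10k^{1/3}f(S)$ for all $S$ that is described by $O(k\log k)$ powers of two and $O(k^4\log k)$ further bits.
\end{enumerate}
In both cases $g$ can be evaluated in polynomial time.
\end{theorem}

The next lemma treats one level of $f$. It is a discrete counterpart of Lemma~\ref{l:survive}.

\begin{lemma}\label{l:level}
Given $v\ge0$ and a list $\mathcal S$ of sets with their values, one can compute in polynomial time a function $g_v:2^{[k]}\to[0,\infty]$ such that every $S\in\mathcal S$ satisfies
\[
g_v(S)\ge f(S),\qquad\text{and}\qquad g_v(S)\le5k^{1/3}v\ \text{ if }f(S)\le v .
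\]
The function $g_v$ is described by $v$ and $O(k^3)$ bits, and it is evaluated by a linear program.
\end{lemma}

\begin{proof}
Call $S\in\mathcal S$ \emph{low} if $f(S)\le v$, and let $V$ be the union of the low sets. Put $g_v(S):=\infty$ for $S\not\subseteq V$. If $v=0$ or $V=\emptyset$, put $g_v(S):=0$ for $S\subseteq V$, and we are done. Assume otherwise.

\medskip\noindent\emph{A design.} We find low sets $B_1,\dots,B_n$, with $n\le k^2$ and repetitions allowed, whose degrees $d_e:=|\{i:e\in B_i\}|$ satisfy
\begin{equation}\label{e:design}
\sum_{e\in S}\frac n{d_e}\le3k\qquad\text{for every low }S.
\end{equation}
Start with at most $k$ low sets that cover $V$, and append a violating low set as long as there is one. We have $\ln(1+z)\ge z\ln2$ on $[0,1]$. So appending a set to a list of length $i$ increases $\sum_{e\in V}\ln d_e$ by at least $2k/i$. At length $n$ this gives $2k\ln(n/k)\le\sum_e\ln d_e\le k\ln n$, that is, $n\le k^2$.

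\medskip\noindent\emph{A linear program.} Let $j:=\lceil k^{1/3}\rceil$. For $w\in[0,v]^V$ and $S\subseteq V$ define
\[
g^w(S):=jv+\max\{y(S):\ 0\le y\le w,\ \ y(B_i)\le v\text{ for all }i\}.
\]
We look for $w\in[0,v]^V$ such that
\begin{align}
\frac1n\sum_{i=1}^n\max_{e\in S\cap B_i}w_e&\le\frac vj&&\text{for every low }S,\label{e:lp1}\\
g^w(S)&\ge f(S)&&\text{for every }S\in\mathcal S\text{ with }S\subseteq V,\label{e:lp2}
\end{align}
where an empty maximum is $0$. With one variable for each maximum in \eqref{e:lp1} and one vector $y$ for each set in \eqref{e:lp2}, this is a linear program of polynomial size.

\medskip\noindent\emph{The program is feasible.} Let $D_1,D_2,\dots$ be independent uniform draws from $B_1,\dots,B_n$. Let $W_i:=D_1\cup\dots\cup D_i$, and take $w_e:=\E f(e\mid W_j)\le f(e)\le v$.

For a low $S$ let $a_i:=\E f(S\cap D_i\mid S\cap W_{i-1})$. By submodularity the $a_i$ are nonincreasing, and $a_1+\dots+a_j=\E f(S\cap W_j)\le v$. Therefore
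\[
\E\max_{e\in S\cap D_{j+1}}w_e\le\E f(S\cap D_{j+1}\mid W_j)\le a_{j+1}\le v/j,
\]
which is \eqref{e:lp1}.

For \eqref{e:lp2}, let $y_e:=\E f(e\mid W_j\cup\{e'\in S:e'<e\})$ for $e\in S$, and $y_e:=0$ otherwise. Then $y\le w$ and $y(B_i)\le f(S\cap B_i)\le v$. Also $y(S)=\E f(S\mid W_j)\ge f(S)-jv$.

\medskip\noindent\emph{Every solution works.} Let $w$ be any solution, let $S$ be low, and let $y$ be feasible in the definition of $g^w$. By Cauchy--Schwarz, \eqref{e:design} and \eqref{e:lp1},
\[
y(S)^2\le3k\sum_{e\in S}\frac{d_e}ny_e^2
=\frac{3k}n\sum_i\sum_{e\in S\cap B_i}y_e^2
\le\frac{3k}n\sum_iy(B_i)\max_{e\in S\cap B_i}w_e\le\frac{3kv^2}{j}.
\]
Round each $w_e$ up to a multiple of $v/k$. This raises $g^w$ by an amount between $0$ and $v$. Let $g_v$ be the resulting function on subsets of $V$. On low sets it is at most $(j+\sqrt{3k/j}+1)v\le5k^{1/3}v$. It is determined by $v$, the sets $B_i$ and the rounded vector $w$.
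\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pmac}]
The \emph{level} of $S$ is $0$ if $f(S)=0$, and is $f(S)$ rounded up to a power of two otherwise. A positive $f(S)$ lies in $[f(e),kf(e)]$ for some arm $e$, so $f$ has only $O(k\log k)$ levels.

Given a list $\mathcal S$, let $g:=\min_vg_v$, where $v$ ranges over the levels that occur in $\mathcal S$. By Lemma~\ref{l:level}, $f\le g\le10k^{1/3}f$ on $\mathcal S$. Taking $\mathcal S=2^{[k]}$ proves (b).

For (a), let $\mathcal S$ be the sample. For a fixed $f$, the output belongs to a fixed collection of $2^{O(k^4\log k)}$ functions. A function that violates the two inequalities with probability more than $\epsilon$ satisfies them on the whole sample with probability at most $e^{-\epsilon|\mathcal S|}$. A union bound completes the proof.
\end{proof}

\section{Related Work}\label{sec:related}

Sleeping bandits were analysed in \cite{KNS}, and combinatorial bandits with general rewards and an approximation oracle in \cite{CWY}. The two models are combined in \cite{AGGN}, which is our starting point, and in \cite{CXL,Nika,HHP}. All of these use semi-bandit feedback and a known dependence of the reward on the arm qualities. For adversarial losses, computational barriers are given in \cite{KS,KLP}. The barrier in Theorem~\ref{t:lower} is statistical and holds for a fixed reward function.

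Without sleeping, bandit maximisation of an unknown submodular function admits constant factors under cardinality constraints \cite{SG,Nie,TJJ} and under matroid constraints \cite{WZ,Agg}. Contextual versions \cite{YG,FR} assume that the reward belongs to a linear class, or to a class that admits online regression. Theorem~\ref{t:lower} shows that some extra assumption of this kind is necessary for a constant factor. We know of no earlier guarantee for unrestricted $f$ and arbitrary availability that improves on the elementary $O(\sqrt k)$.

The closest work in technique is that of Balcan and Harvey \cite{BH}. They PMAC-learn monotone submodular functions with factor $O(\sqrt k)$ and prove a lower bound of $\tilde\Omega(k^{1/3})$, which also applies to sketches. Lemma~\ref{l:dent} below is their matroid construction, restated for an arbitrary submodular base function. Theorem~\ref{t:lower}(b) is a short consequence of it, while part (a) needs the additional gadget \eqref{e:gadget}.

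Goemans, Harvey, Iwata and Mirrokni \cite{GHIM} compute an $O(\sqrt k\log k)$ sketch from value queries, and the design \eqref{e:design} plays the role of their John ellipsoid. They also show that polynomially many value queries cannot give a factor better than $\tilde\Omega(\sqrt k)$ on all sets; see also \cite{SF}. This is consistent with Theorem~\ref{t:pmac}(b), whose sketch is short but is not found with few queries. For the larger class of XOS functions the right factor is $\tilde\Theta(\sqrt k)$ \cite{BDFKNR,BCIW}. To our knowledge, Theorem~\ref{t:pmac} is the first polynomial improvement on $\sqrt k$ for submodular functions.

The exponent $1/4$ also appears in optimisation from samples \cite{BRS}. There a single problem has to be solved from non-adaptive samples, whereas here the samples are adaptive and the problem changes in every round. The use of Poisson arrivals to relate marginal values to the value of a random set goes back to \cite{CCPV}.

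\section{Conclusion and Future Work}\label{sec:conclusion}

When a submodular reward has to be learned, sleeping raises the best approximation factor from a constant to $\tilde\Theta(k^{1/4})$ under matroid constraints. The best factor is $\tilde\Theta(k^{1/3})$ for downward-closed constraints, for PMAC learning and for sketching.

These results are asymptotic. We have not optimised the constants, the logarithms or the additive term $k^5$, and the bounds do not indicate that \CORE\ is practical. It would be interesting to find the optimal factor for each rank of the matroid, and to identify the availability distributions that still allow a constant factor.

\appendix
\section{Preliminaries}

We use the following standard facts.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.
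\item \emph{Poisson marking.} Suppose that each of $\mathrm{Poisson}(\nu)$ items independently receives at most one mark, and receives mark $a$ with probability $p_a$. Then the numbers of items with the various marks are independent $\mathrm{Poisson}(\nu p_a)$ variables.
\item \emph{Information.} If $Z_1,\dots,Z_M$ are independent, then $\sum_i\mathrm I(Z_i;Y)\le\mathrm I(Z_1,\dots,Z_M;Y)$. By Pinsker's inequality, the mean of a $[0,1]$-valued function of $(Y,Z_i)$ changes by at most $\sqrt{\mathrm I(Z_i;Y)/2}$ when $Z_i$ is replaced by an independent copy.
\end{itemize}

\section{Omitted Proofs}\label{a:proofs}

\subsection{Proof of Lemma~\ref{l:conf}}
If $r\in[0,1]$ has mean $\mu$, convexity gives $\E e^{-r}\le e^{-\mu/2}$ and $\E e^{r}\le e^{2\mu}$. Hence $\exp(M_ef(e)/2-R_e)$ and $\exp(R_e-2M_ef(e))$ are supermartingales.

Since $v,\delta\ge\tau/L$, we have
\begin{equation}\label{e:X}
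|X_t|\le1+3r_tL/\tau,
\end{equation}
so $|\eta X_{t,e}|\le1/2$. Also $e^{-z-z^2}\le1-z$ for $|z|\le1/2$. Given everything before the probe, therefore,
\[
\E\exp(-\eta X_{t,e}-\eta^2X_{t,e}^2)\le1-\eta x_{t,e}\phi_{t,e}\le\exp(-\eta x_{t,e}\phi_{t,e}).
\]
For each arm $e$ and each round $t_0$, it follows that $\exp\big(\eta\sum_s(x_{s,e}\phi_{s,e}-X_{s,e}-\eta X_{s,e}^2)\big)$ is a supermartingale. Here the sum runs over the probes so far of the batch that starts in round $t_0$, if there is one.

If \eqref{e:conf} fails, one of these at most $3kT$ supermartingales exceeds $e^\Lambda$. This has probability at most $3kTe^{-\Lambda}=1/(3kT)$. \qed

\subsection{Proof of Lemma~\ref{l:survive}}
Fix a history in $\good_t$ and a scale. All randomness in this proof is auxiliary. For a set $I$ define its approximate span
\[
C(I):=\begin{cases}\{e:f(e\mid I)\le\tau/L\}&\text{if }f(I)\le v,\\ \emptyset&\text{otherwise.}\end{cases}
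\]
For a record $s$, let $I^s$ be a new sample of the set $I$ of Step~3 in round $s$, and let $\pi_{e,s}:=\PP(e\in C(I^s))$.

Records come from the fresh track, where $\delta=\tau/L$. If $e\notin C(I^s)$, the expression inside the expectation in \eqref{e:phi} is therefore at least $1$. So $1-\pi_{e,s}\le\phi_{s,e}$. An arm that is not fresh has passed in a fresh batch, and by \eqref{e:conf},
\begin{equation}\label{e:cover}
\sum_s\kappa_e(s)(1-\pi_{e,s})\le\frac{U_e}{n_e}\le\frac14\qquad\text{for every covered or retired arm }e.
\end{equation}

\paragraph{Part (a).} Observation~\ref{o:rich} gives $(\tau-\tau/L)\,|G\cap C(I)|\le v$, so $|G\cap C(I)|\le2b/L$ for every $I$. Put $z_{e,s}:=\kappa_e(s)\pi_{e,s}$ for covered $e\in G$, and $z_{e,s}:=0$ for other arms. The first condition of \eqref{e:K} is clear, and the second is \eqref{e:cover}. For the third, \eqref{e:cap} gives
\[
\sum_ez_{e,s}\le c_s\,\E|G\cap C(I^s)|\le2bc_s/L .
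\]

\paragraph{Part (b).} Let $\theta:=4b/L^2$. For each record $s$, independently, draw $\mathrm{Poisson}(\theta c_s)$ independent \emph{copies} of $I^s$. Let $W$ be the union of the copies whose value is at most $v$. By subadditivity, \eqref{e:cap} and \eqref{e:L},
\begin{equation}\label{e:W}
\E f(W)\le v\theta\sum_sc_s\le\frac{8kH\omega}{L^3}\,\tau b\le\frac{\tau b}2 .
\end{equation}
By submodularity,
\begin{equation}\label{e:span}
f(a\mid W)\le\tau/L\qquad\text{whenever $a$ lies in the approximate span of some copy.}
\end{equation}
We claim that
\begin{equation}\label{e:claim}
\E(\tau-f(e\mid W))_+\ge\tau/2\qquad\text{for every retired arm }e.
\end{equation}
Part (b) follows from \eqref{e:W} and \eqref{e:claim} by taking expectations in Observation~\ref{o:rich}.

\medskip\noindent\emph{Case $\theta\ge1$.} The number of copies whose approximate span contains $e$ is Poisson with mean $\theta\sum_sc_s\pi_{e,s}$. This mean is at least $3/4$ by \eqref{e:cap} and \eqref{e:cover}. By \eqref{e:span}, the left side of \eqref{e:claim} is at least $(1-\exp(-3/4))(1-1/64)\tau>\tau/2$.

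\medskip\noindent\emph{Case $\theta<1$.} The arm $e$ passed in a batch of the covered track. By \eqref{e:conf}, some round $t'$ of that batch has $\phi_{t',e}\le1/4$. Let $x:=x_{t'}$, and let $z$ witness \eqref{e:K} for $x$ at that time. Extend $z$ by zero to the other arms and to later records. We use the copies to simulate the probe of round $t'$.

Let each copy of $I^s$ independently nominate at most one arm, choosing arm $a$ with probability $z_{a,s}L/(2bc_s)$. These probabilities sum to at most $1$ by \eqref{e:K}. Keep the nomination if $a$ lies in the approximate span of that copy. By Poisson marking, the numbers of kept nominations of the different arms are independent Poisson variables. For an arm $a$ with $x_a>0$, the mean is
\[
\frac{\theta L}{2b}\sum_sz_{a,s}\pi_{a,s}
\ge\frac2L\Big(\sum_sz_{a,s}-x_a\sum_s\kappa_a(s)(1-\pi_{a,s})\Big)\ge\frac{x_a}L,
\]
by \eqref{e:K} and \eqref{e:cover}.

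Discard nominations independently so that each mean is exactly $x_a/L$. Give the remaining nominations independent uniform arrival times in $[0,1/L]$. This is exactly the arrival process of Step~3 in round $t'$. Build the set $I$ from it as in that step.

Every arm of $I$ satisfies \eqref{e:span}. Hence
\[
f(e\mid W)\le f(I\mid W)+f(e\mid I)\le|I|\tau/L+f(e\mid I),
\]
and so
\[
\min\{\tau,f(e\mid W)\}\le\frac{|I|\tau}L+\one\{I+e\in\I_{t'}\}f(e\mid I)+\tau\,\one\{I+e\notin\I_{t'}\}.
\]
We have $\E|I|\le b/L$, and $\delta=\tau$ on the covered track. The mean of the right side is therefore at most $\tau\theta/4+\tau\phi_{t',e}\le\tau/2$. This proves \eqref{e:claim}. \qed

\subsection{Proof of Lemma~\ref{l:pay}}
Let $Y_t:=v(X_t+\eta bX_t^2)$ if round $t$ is a probe, and $Y_t:=0$ otherwise. We bound $\E\sum_tY_t$ from both sides.

\paragraph{Upper bound.} Condition on everything before the probe. The derivative of $\E f(I_u)$ with respect to $u$ is $\E\sum_ex_{t,e}\one\{I_u+e\in\I_t\}f(e\mid I_u)$. Integrating over $[0,h]$ gives
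\[
\E\sum_ex_{t,e}\one\{I+e\in\I_t\}f(e\mid I)=\frac{\E f(I_h)}h .
\]
We also have $\E f(I)\le\E f(I_h)\le3\,\E r_t$ and $\E|I|\le hb$. On both tracks $h\le1/64$ and $v/(bh\delta)\le64$. By \eqref{e:phi} and \eqref{e:prop},
\[
\E[vX_t]=\frac vb\sum_ex_{t,e}\phi_{t,e}\le\Big(1+\frac v{bh\delta}\Big)\E f(I_h)+hv\le195\,\E r_t+\frac v{64}.
\]
By \eqref{e:X}, $X_t^2\le2+18r_tL^2/\tau^2$, so the choice of $\eta$ gives $v\eta bX_t^2\le v/64+r_t$. Therefore
\begin{equation}\label{e:Yup}
\E\sum_tY_t\le196\,\E\sum_tf(S_t)+\frac1{32}\,\E\sum_tv_t .
\end{equation}

\paragraph{Lower bound.} For any batch, complete or not,
\[
\sum_{s\in\text{batch}}Y_s=\frac vb\Big(\sum_eU_e-\frac{k\Lambda}\eta\Big)\ge\frac vb\sum_eU_e-\frac{vN}{16}.
\]
On $\good$ every $U_e$ is nonnegative, so every batch has $\sum_s(Y_s-v/16)\ge-vN/8$.

In a complete inconclusive batch, the arms that do not pass have $U_e\ge n_e/4$ and total $\sum n_e>Nb/2$. Then $\sum_eU_e\ge Nb/8$, and $\sum_s(Y_s-v/16)\ge0$.

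A conclusive batch relabels at least one arm. So each track has at most $k$ conclusive batches and at most one incomplete batch. There are $O(\log^2(kT))$ tracks, and $vN=O(k^4\Lambda)$ for each of them. On $\good$ we thus have
\[
\sum_t\Big(Y_t-\frac{v_t}{16}\Big)\ge-O\big(k^5\log^3(kT)\big).
\]
Outside $\good$ each summand is at least $-4k$, because $vX_t\ge-3b$. By Lemma~\ref{l:conf} the same bound therefore holds in expectation. Combining it with \eqref{e:Yup} proves the lemma, since $32\cdot196=6272$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}\label{a:lower}

The first lemma lowers the values of many prescribed sets at once.

\begin{lemma}[After \cite{BH}]\label{l:dent}
Let $f_0$ be an integer-valued function satisfying Property~\ref{p:sub}, and let $m,\rho$ be positive integers. Let $(B_j)$ be a finite family of sets, and write $B_J:=\bigcup_{j\in J}B_j$. Suppose that
\[
\sum_{j\in J}f_0(B_j)-f_0(B_J)\le\rho|J|\qquad\text{whenever }|J|\le2m .
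\]
Then there is $F:2^{[k]}\to\{0,\dots,m\}$ satisfying Property~\ref{p:sub} such that
\[
F\le f_0,\qquad F(B_j)\le2\rho,\qquad
F(S)\ge\min\Big\{m,\ \min_{|J|\le m}\big(\rho|J|+f_0(S\mid B_J)\big)\Big\}.
\]
\end{lemma}
\begin{proof}
Define
\[
\Phi(S,J):=f_0(S\cup B_J)-\sum_{j\in J}(f_0(B_j)-2\rho),\qquad
F(S):=\min\Big\{m,\ \min_{|J|\le m}\Phi(S,J)\Big\}.
\]
For $|J|\le2m$ the hypothesis gives $\Phi(S,J)\ge\rho|J|+f_0(S\mid B_J)$, which is the lower bound. The choices $J=\emptyset$ and $J=\{j\}$ give the upper bounds. In particular $F(\emptyset)=0$, and $F$ is clearly monotone.

It remains to show that $F(S)+F(S')\ge F(S\cup S')+F(S\cap S')$. If $F(S)$ or $F(S')$ equals $m$, this follows from monotonicity. Otherwise let $J$ and $J'$ attain the two values. Since $f_0$ is monotone and submodular,
\[
\Phi(S,J)+\Phi(S',J')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J').
\]
The last term is at least $F(S\cap S')$. The term before it is at least $F(S\cup S')$: by definition if $|J\cup J'|\le m$, and because it exceeds $m$ otherwise.
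\end{proof}

Set $M:=k^3T$. The second lemma says that $T$ rounds reveal little about $M$ independent secrets.

\begin{lemma}\label{l:info}
Let $A^1,\dots,A^M$ be fixed sets, and let $Z_1,\dots,Z_M$ be independent random variables. Let $f$ be determined by $Z=(Z_1,\dots,Z_M)$ and take values in $\{0,\frac1m,\dots,1\}$, where $m\le k$. Suppose that for every $i$ and every feasible $S\subseteq A^i$ there is a function $u_{i,S}$ with $f(S)\le u_{i,S}(Z_i)$ and $\E u_{i,S}(Z_i)\le\beta$. If $A_t=A^{i_t}$ with i.i.d.\ uniform indices $i_t$, then every algorithm has $\E f(S_t)\le\beta+1/k$ for all $t\le T$, even with exact rewards.
\end{lemma}
\begin{proof}
We may truncate $u_{i,S}$ at $1$. Let $Y$ consist of the algorithm's random seed and the indices and rewards before round $t$. The seed and the indices are independent of $Z$, so $\mathrm I(Z;Y)\le T\ln(m+1)\le kT$. The set $S_t$ is a function of $(Y,i_t)$, and $i_t$ is independent of $(Y,Z)$. Hence
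\[
\E f(S_t)\le\beta+\frac1M\sum_i\sqrt{\mathrm I(Z_i;Y)/2}\le\beta+\sqrt{kT/M}=\beta+1/k.\qedhere
\]
\end{proof}

\paragraph{A common random structure.}
Let $m:=\lfloor(k/4)^{1/4}\rfloor$ in part (a), and $m:=\lfloor(k/2)^{1/3}\rfloor$ in part (b). Let $\lambda:=\lceil2\log_2(Mm)\rceil+4$. If $m<2\lambda$, the claimed bound exceeds $T$ for a suitable $C$, and $f(S)=\min\{1,|S|\}$ with all arms available will do. Assume that $m\ge2\lambda$.

Take $m$ columns, each consisting of $2m^2$ disjoint \emph{blocks} of arms. A block has $2m$ arms in part (a) and one arm in part (b). Arms left over are never available and have no effect on $f$.

A \emph{path} consists of one block from each column. We draw at most $Mm$ paths independently and uniformly. For a set $J$ of path indices, let $\coll(J)$ be $m|J|$ minus the number of distinct blocks on these paths.

Suppose that $|J|\le2m$, and reveal the $m|J|$ choices one at a time. Each choice repeats an earlier block with conditional probability at most $1/m$, so $\E\exp(\coll(J))\le\exp(2|J|)$. By Markov's inequality and a union bound,
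\begin{equation}\label{e:coll}
\coll(J)\le\lambda|J|\qquad\text{for all }|J|\le2m
\end{equation}
holds except with probability $\sum_{n\ge1}(Mm\exp(2-\lambda))^n<1/4$. Applying \eqref{e:coll} to $J\cup\{i\}$ gives the following consequence:
\begin{equation}\label{e:private}
\text{if }|J|\le m,\text{ at least }m-\lambda(|J|+1)\text{ blocks of path }i\text{ lie on no path of }J\setminus\{i\}.
\end{equation}

\paragraph{Part (a).}
Draw $M$ paths. Let $A^i$ contain an independent uniformly random half, that is $m$ arms, of each block on path $i$. A given set of $\lambda$ arms in one block lies in $A^i$ with probability at most $2^{-\lambda}$. The probability that some such set lies in $\lambda$ of the sets $A^i$ is thus at most $(kM2^{-\lambda})^\lambda<1/4$. Fix an outcome in which this does not happen and \eqref{e:coll} holds.

Let the secret $Z_i\subseteq A^i$ consist of one uniformly random arm of $A^i$ from each block of path $i$, and put $B_i:=A^i\setminus Z_i$. For a set $S$ inside a block $\Gamma$, let $n(S):=|\{i:S\subseteq B_i\}|$ and define
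\begin{equation}\label{e:gadget}
f_\Gamma(S):=2\lambda\min\{|S|,\lambda\}-n(S)\,\one\{|S|\ge\lambda\}.
\end{equation}
For every value of the secrets, $n(S)\le\lambda$ when $|S|\ge\lambda$. For $e\in\Gamma\setminus S$ we therefore have
\[
f_\Gamma(e\mid S)=\begin{cases}
2\lambda&\text{if }|S|<\lambda-1,\\
2\lambda-n(S+e)\in[\lambda,2\lambda]&\text{if }|S|=\lambda-1,\\
|\{i:S\subseteq B_i,\ e\notin B_i\}|\in[0,\lambda]&\text{if }|S|\ge\lambda .
\end{cases}
\]
These marginal values are nonnegative and nonincreasing in $S$. So $f_\Gamma$ satisfies Property~\ref{p:sub}, and $f_\Gamma\le2\lambda^2$. Moreover, if $\Gamma$ is on path $i$ and $e$ is the arm of $Z_i$ in $\Gamma$, then $f_\Gamma(e\mid B_i\cap\Gamma)\ge1$.

Let $f_0(S):=\sum_\Gamma f_\Gamma(S\cap\Gamma)$. A block that lies on $n\ge1$ paths of $J$ contributes at most $2\lambda^2(n-1)$ to $\sum_{j\in J}f_0(B_j)-f_0(B_J)$. By \eqref{e:coll}, Lemma~\ref{l:dent} applies with $\rho=2\lambda^3$. Let $F$ be the resulting function, and put $f:=F/m$.

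Each block counted in \eqref{e:private} contributes at least $1$ to $f_0(Z_i\mid B_J)$. Since $\rho\ge\lambda$, we get $F(Z_i)\ge m-\lambda\ge m/2$. The set $Z_i$ is feasible, so $\OPT_t\ge1/2$.

On the other hand, every $S\subseteq A^i$ satisfies
\[
F(S)\le F(B_i)+f_0(S\cap Z_i)\le4\lambda^3+2\lambda|S\cap Z_i| ,
\]
and $\E|S\cap Z_i|=|S|/m\le1$ if $S$ is feasible. Lemma~\ref{l:info} gives $\E f(S_t)\le7\lambda^3/m$ for all $t$. Hence some value of the secrets gives an expected total reward of at most $7\lambda^3T/m$.

\paragraph{Part (b).}
Now a path is a set of $m$ arms. Draw paths $B_{i,j}$ for $i\in[M]$ and $j\in[m]$. Let $\I$ consist of all their subsets, and let $A^i:=\bigcup_jB_{i,j}$.

For $i'\ne i$ and given $A^i$, the size $|B_{i',j}\cap A^i|$ is a sum of independent indicators with total mean at most $1/2$. It exceeds $\lambda$ with probability at most $\exp(1-\lambda)$. Since $(Mm)^2\exp(1-\lambda)<1/4$, we can fix an outcome in which all these intersections have size at most $\lambda$ and \eqref{e:coll} holds.

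Let the secret $Z_i$ be uniform in $[m]$. Apply Lemma~\ref{l:dent} with $f_0(S)=|S|$ and $\rho=\lambda$ to the sets $B_{i,j}$ with $j\ne Z_i$, and put $f:=F/m$. By \eqref{e:private}, $F(B_{i,Z_i})\ge m-\lambda$, so $\OPT_t\ge1/2$.

A feasible $S\subseteq A^i$ either has at most $\lambda$ arms or lies in some $B_{i,j}$. In both cases $F(S)\le2\lambda+m\,\one\{Z_i=j\}$ for an index $j$ that depends only on $i$ and $S$. Lemma~\ref{l:info} gives $\E f(S_t)\le(2\lambda+2)/m$ for all $t$. Fixing a suitable value of the secrets completes the proof. \qed

\end{document}
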